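# The Exact Covariate Imbalance of Pairwise Sequential Randomization

Claude

*Autonomous unpublished manuscript*

*SUMMARY:* Qin, Li, Ma and Hu showed that pairwise sequential randomization (PSR) leaves a Mahalanobis distance $M(n)=O_p(1/n)$ between two treatment groups, for a fixed number $p$ of normal covariates. We determine the imbalance exactly when $p$ grows. If $p\to\infty$, $p=o(n)$, and the coin has bias $q$, then

$$M(n)=\{1+o_p(1)\}\,\frac{\pi\Lambda}{4(2q-1)^2}\,\frac{p^2}{n}.$$

This holds for every covariate distribution whose linear combinations have bounded kurtosis. The covariates may be discrete, skewed and dependent. Their distribution enters only through a number $\Lambda\ge1$ defined by a matrix equation. The covariance may be known or, in the absence of extreme outliers, estimated during enrollment. For independent or elliptical covariates, no sequential pair design with the same bound on its assignment probabilities has a smaller constant. For normal covariates, the difference in means keeps its optimal precision for all $p=o(n)$.

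## 1 Introduction

A treatment comparison is more precise and more convincing when the groups have similar covariates. Complete randomization leaves a Mahalanobis distance of about $p$ between them. Rerandomization (Morgan and Rubin, 2012) reduces this distance by discarding poor allocations, but a large reduction becomes expensive as $p$ grows.

Qin, Li, Ma and Hu (2016) proposed PSR, which splits one pair of units at a time using a biased coin; see also Qin et al. (2024). Their main result, Theorem 2.1, gives $M(n)=O_p(1/n)$ for normal covariates and fixed $p$. It does not describe the dependence on $p$. Their Theorem 3.5 takes the mean of $M(n)$ to be $Dp^2/n$, with $D$ unspecified.

Ma et al. (2024) developed a fixed-dimensional theory for general covariate features. The closest result in growing dimension is Theorem 3.1 of Tao and Zhang (2026), for the same coin applied to single units in a known metric. Under bounded kurtosis and a moment condition of order $\nu\ge4$, they place the mean squared length of the imbalance vector between the orders $p^2$ and $p^2(n/p)^{1/(\nu-1)}$. These bounds determine neither the order nor the constant.

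The rule with $q=1$ is also studied in online vector balancing (Aru et al., 2018). For normal inputs its equilibrium can be read off from a one-dimensional drift equation, as for the sign algorithm in adaptive filtering (Mathews and Cho, 1987). Exact high-dimensional limits are known for optimal balancing in the maximum norm (Fiedler et al., 2026; Jo and Lee, 2026) and for stochastic gradient descent (Gheissari and Jagannath, 2025). Those results concern product distributions, or mixtures of them, and a number of steps proportional to $p$. In our problem $n/p$ is unbounded, and the limit can differ from the normal one.

The contributions of this article are as follows. (i) We prove $M(n)=O_p(p^2/n)$ with known or estimated covariance. With known covariance the bound holds in expectation, which removes the factor $(n/p)^{1/(\nu-1)}$ for standardized features. (ii) We find the exact constant under bounded kurtosis, which is the main result. (iii) We prove a lower bound for all sequential pair designs. (iv) We extend the optimal precision theorem of Qin et al. to $p=o(n)$.

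Section 2 presents the results on balance, and Section 3 those on estimation. Section 4 compares the formula with published figures, and Section 5 discusses its scope. All proofs are in Section 6.

## 2 Pairwise Sequential Randomization

### 2.1 The Procedure and Its Properties

Let $n=2N$. The covariates $x_1,\dots,x_n\in\mathbb R^p$ are independent and identically distributed (i.i.d.) with nonsingular covariance $\Sigma$. Both $p$ and the distribution may depend on $n$. Write $T_i=1$ for treatment 1 and $T_i=0$ for treatment 2. With group means $\bar x_1,\bar x_2$, the imbalance is

$$M(n)=\frac n4(\bar x_1-\bar x_2)^T\Sigma^{-1}(\bar x_1-\bar x_2).$$

Fix $q\in(1/2,1)$ and put $\delta=2q-1$. PSR proceeds as follows.

1. Take the units in consecutive pairs, and set $T_1=1$, $T_2=0$.
2. For pair $k\ge2$, compute the imbalance of the first $2k$ units under both ways of splitting the pair, using a matrix $\widehat\Sigma_k$ in place of $\Sigma$.
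3. Choose the split with smaller imbalance with probability $q$. Use a fair coin if there is a tie or $\widehat\Sigma_k$ is singular.

Qin et al. consider three versions:

- In the *known* version, $\widehat\Sigma_k=\Sigma$.
- In the *running* version, $\widehat\Sigma_k$ is the sample covariance of the first $2k-2$ units. An initial $o(n)$ pairs may be split by fair coins.
- In the *full-sample* version, $\widehat\Sigma_k$ is the sample covariance of all $n$ units.

Let $z_i=\Sigma^{-1/2}(x_i-\mathbb Ex_i)$, and let $|\cdot|$ be the Euclidean norm. We use two conditions.

**(C1)** There is a constant $K\ge3$, independent of $n$, such that $\mathbb E\langle w,z_1\rangle^4\le K|w|^4$ for all $w$.

**(C2)** $\max_{i\le n}|z_i|^2=o_p(n)$.

Condition (C1) covers independent coordinates of bounded kurtosis, log-concave distributions, and multivariate $t$ distributions with a fixed number of degrees of freedom above four.

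Condition (C2) is needed only when $\Sigma$ is estimated. It follows from (C1) if $p=o(\sqrt n)$. It holds for all $p=o(n)$ if the covariates are normal or if $|z_i|^2/p$ is bounded. Under both conditions and $p=o(n)$, defining $M(n)$ with the sample covariance changes it by a factor $1+o_p(1)$; see (6.4).

**Theorem 2.1.** *Assume (C1).*

*(a) In the known version, $\mathbb EM(n)\le Cp^2/n$ for all $n$ and $p$, where $C$ depends only on $K$ and $q$.*

*(b) In the running and full-sample versions, $M(n)=O_p(p^2/n)$ if (C2) holds and $p=o(n)$.*

The theorem of Qin et al. is the case of fixed $p$ and normal covariates.

To describe the constant, let $\xi$ have the distribution of $(z_1-z_2)/\sqrt2$. Consider the equation

$$\mathbb E\,\frac{B\xi\xi^TB}{|B\xi|}=\frac{I}{\sqrt p}\tag{2.1}$$

for a symmetric positive definite matrix $B$, with $0/0=0$. This is the $L_1$ normalization of Lewis (1978). Define

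$$\Lambda=\frac{\operatorname{tr}B^2}{p},\qquad \Lambda_*=\frac{p}{(\mathbb E|\xi|)^2}.$$

**Proposition 2.2.** *Under (C1), equation (2.1) has a unique solution, and $1\le\Lambda_*\le\Lambda\le K$. We have $\Lambda=\Lambda_*$ if and only if $B$ is a multiple of $I$, as it is for elliptical covariates. Moreover, $\Lambda\to1$ if and only if $|\xi|^2/p\to1$ in probability.*

**Theorem 2.3 (Exact imbalance).** *Assume (C1), $p\to\infty$ and $p=o(n)$. Then*

$$\frac{4(2q-1)^2\,n}{\pi\Lambda p^2}\,M(n)\longrightarrow1\quad\text{in probability}$$

*in each of the following cases:*

*(a) the known version, where the convergence also holds in $L^1$;*

*(b) the running version, under (C2);*

*(c) the full-sample version, with normal covariates.*

For normal or independent covariates $\Lambda\to1$, so the usual choice $q=3/4$ gives $M(n)\approx\pi p^2/n$. For a normal scale mixture with a fixed scale variable $\varrho$ satisfying $\mathbb E\varrho^2=1$ and $\mathbb E\varrho^4<\infty$,

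$$\Lambda\to\Big\{\mathbb E\sqrt{(\varrho_1^2+\varrho_2^2)/2}\Big\}^{-2},$$

where $\varrho_1,\varrho_2$ are independent copies of $\varrho$. This exceeds 1 unless the scale is constant. In every case of the theorem, $M(n)\to0$ if and only if $p=o(\sqrt n)$.

Equation (2.1) has a simple interpretation. If the imbalance vector were normal with covariance proportional to $B^2$, the coin would act on average as a linear restoring force with matrix proportional to $\mathbb E[\xi\xi^T/|B\xi|]$. Such a force gives an equilibrium covariance proportional to the inverse of its matrix. Equation (2.1) makes these two statements consistent. The proof shows that PSR approaches this linear process from any starting imbalance of the natural order.

### 2.2 Clinical Trial Settings

When patients arrive over time, an assignment cannot use later covariates. A *sequential pair design with bound $q$* splits every pair. For $k\ge2$, the probability that $T_{2k-1}=1$ lies in $[1-q,q]$ and depends only on the first $k$ pairs and the earlier assignments. The design may use knowledge of $n$ and of the covariate distribution.

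**Theorem 2.4.** *Assume (C1), $p\to\infty$ and $p=o(n)$. Every sequence of sequential pair designs with bound $q$ satisfies*

$$M(n)\ge\{1-o_p(1)\}\,\frac{\pi\Lambda_*}{4(2q-1)^2}\,\frac{p^2}{n}.$$

Thus the known version of PSR, and the running version under (C2), have the optimal order. They have the optimal constant whenever $\Lambda/\Lambda_*\to1$, which includes independent and elliptical covariates.

## 3 Treatment Effect Estimation

### 3.1 Framework

Let $\hat\tau$ be the difference between the mean outcomes of the two groups. Qin et al. use the model

$$Y_i=\mu_1T_i+\mu_2(1-T_i)+\beta^Tx_i+e_i,\qquad\tau=\mu_1-\mu_2.\tag{3.1}$$

The errors are i.i.d. from a fixed distribution with mean zero and variance $\sigma_e^2$, independently of the covariates and assignments. For fixed $p$, their Theorem 3.3 gives $\sqrt n(\hat\tau-\tau)$ the asymptotic variance $4\sigma_e^2$, the same as if $\beta$ were known.

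### 3.2 Theoretical Properties

**Theorem 3.1.** *In any case of Theorem 2.3, suppose that the covariates are elliptical and that (3.1) holds. If $\pi\Lambda p\,\beta^T\Sigma\beta/(\delta^2n)\to V_0<\infty$, then*

$$\sqrt n(\hat\tau-\tau)\xrightarrow{D}N(0,\,4\sigma_e^2+V_0).$$

When $\beta^T\Sigma\beta$ is bounded, $V_0=0$ for every $p=o(n)$. Optimal precision therefore persists far beyond $p\asymp\sqrt n$, even though $M(n)$ then diverges.

For normal covariates the linear model can be dropped. Let $(x_i,Y_i(1),Y_i(0))$ be i.i.d., where the potential outcomes have fourth moments bounded in $n$. Put $\tau=\mathbb E\{Y_i(1)-Y_i(0)\}$. Let $e_i$ now denote the residual from the population linear regression of $\{Y_i(1)+Y_i(0)\}/2$ on $(1,x_i)$.

**Theorem 3.2.** *Consider the known version with normal covariates, $p\to\infty$ and $p=o(n)$. If $V=4\operatorname{var}(e_i)+\operatorname{var}\{Y_i(1)-Y_i(0)\}$ is bounded away from zero, then $\sqrt{n/V}\,(\hat\tau-\tau)\xrightarrow{D}N(0,1)$.*

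Here $V$ is the variance of the best linear adjustment with known coefficients. Tao and Zhang (2026, Section 3.2) leave open the high-dimensional behavior of variables that this coin does not balance. Theorem 3.2 treats the paired, normal case.

## 4 Real Data Example

Qin et al. (2016, Table 4) apply PSR with $q=3/4$ to a clinical data set with $p=50$. They report an average $M(n)/p$ of $0.205$ for $n=744$, and our leading term with $\Lambda=1$ is $\pi p/n=0.211$. For $n=186$, where $p/n$ is not small, they report $0.502$ against a leading term of $0.845$. This comparison is only illustrative, since their larger sample consists of four copies of the smaller one.

## 5 Discussion

For the known version, the proofs of Theorems 2.1 and 2.3 use only that the vectors being signed are i.i.d., have second moment matrix $I$, and satisfy the bound in (C1). The same is true of Theorem 2.4. These results therefore apply to the single-unit coin of Ma et al. (2024) and Tao and Zhang (2026), with equal allocation and $p$ standardized features $\phi(x_i)$. Computing $\Lambda$ from $\phi(x_1)$, we obtain

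$$\mathbb E\Big|\sum_{i\le n}(2T_i-1)\phi(x_i)\Big|^2\sim\frac{\pi\Lambda p^2}{8(2q-1)^2}.$$

Two questions remain. For the full-sample version we prove the upper bound $O_p(p^2/n)$ in general, but the exact constant only for normal covariates. Also, when $\Lambda/\Lambda_*$ stays away from 1, we do not identify the best sequential design.

## 6 Appendix

Put

$$\xi_k=\frac{z_{2k-1}-z_{2k}}{\sqrt2},\qquad s_k=T_{2k-1}-T_{2k},\qquad S_k=\sum_{j\le k}s_j\xi_j,$$

so that $M(n)=|S_N|^2/N$. Let $W_k=\Sigma^{1/2}\widehat\Sigma_k^{-1}\Sigma^{1/2}$, with $W_k=0$ during the initial fair coins or when $\widehat\Sigma_k$ is singular. For $k\ge2$, with $\operatorname{sgn}0=0$,

$$\mathbb E[s_k\mid x_1,\dots,x_n,s_1,\dots,s_{k-1}]=-\delta\operatorname{sgn}\langle W_kS_{k-1},\xi_k\rangle.\tag{6.1}$$

From now on $\xi$ is a copy of $\xi_1$ independent of everything else, and $\mathbb E_\xi$ integrates over $\xi$ alone. The variable $Z$ is an independent standard normal. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $C$ depend only on $K$ and $q$ unless stated otherwise. Set

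$$c=\sqrt{2/\pi},\qquad a=2\delta c,\qquad h(w)=\mathbb E_\xi|\langle w,\xi\rangle|.$$

We have $\mathbb E\xi\xi^T=I$. The bound in (C1) also holds for $\xi$, because $(K+3)/2\le K$. The inequalities of Minkowski, Hölder and Cauchy–Schwarz give, for any matrix $B$ and scalar random variable $\zeta$,

$$\begin{gathered}\mathbb E|B\xi|^4\le K\|B\|_F^4,\qquad \mathbb E|B\xi|\ge K^{-1/2}\|B\|_F,\\ K^{-1/2}|w|\le h(w)\le|w|,\qquad|\mathbb E\zeta\xi|^2\le\mathbb E\zeta^2.\end{gathered}\tag{6.2}$$

### 6.1 The order of the imbalance

Both parts of Theorem 2.1 use a last-exit decomposition, as in Pemantle and Rosenthal (1999).

**Lemma 6.1.** *Let $\zeta_k$, $k_0<k\le k_1$, be martingale differences with $\mathbb E\zeta_k^2\le\nu$. Let $\theta>0$, $b'\ge0$ and $b\in\mathbb R$. Suppose that on an event $\Omega$ we have $r_{k_0}\le b+\theta(k_1-k_0)/2$ and*

$$r_k-r_{k-1}-\zeta_k\le\begin{cases}-\theta,&r_{k-1}>b,\\ b',&r_{k-1}\le b.\end{cases}$$

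*Then $\mathbb P(\Omega,\ r_{k_1}>b+b'+\theta+x)\le68\nu/(\theta x)$ for all $x>0$.*

*Proof.* Sum the increments from the last $k<k_1$ with $r_k\le b$, or from $k_0$ if there is none. The event in question then implies that $\sum_{k>k_1-l}\zeta_k>x+\theta l/2$ for some $l$. By Kolmogorov's inequality, the largest of these sums over $l\le l'$ exceeds $t$ with probability at most $4l'\nu/t^2$.

The range $l\le x/\theta$ thus contributes at most $4\nu/(\theta x)$. For $i\ge1$, the range $2^{i-1}x/\theta<l\le2^ix/\theta$ contributes at most $64\cdot2^{-i}\nu/(\theta x)$. ∎

*Proof of Theorem 2.1(a).* Let $r_k=|S_k|$ and $\theta=\delta/(4\sqrt K)$. We have

$$|r_k-r_{k-1}|\le|\xi_k|,\qquad r_k-r_{k-1}\le\frac{r_k^2-r_{k-1}^2}{2r_{k-1}}.$$

By (6.1) and (6.2), the mean of $r_k-r_{k-1}$ given the past is at most $p/(2r_{k-1})-4\theta$.

Let $b=C_1p$ with $C_1$ large. If $x\ge r_{k-1}>b$, the conditional mean of $(x+r_k-r_{k-1}+\theta)^4-x^4$ is at most

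$$-4\theta x^3+C(x^2p+xp^{3/2}+p^2)\le0.$$

Hence, for each $j$, the process $\{r_k+\theta(k-j)\}^4$, $k\ge j$, stopped when $r_k\le b$, is a supermartingale.

Let $k^*$ be the last $k\le N$ with $r_k\le b$. It exists because $r_0=0$. For $i\ge0$ with $j=N-ip\ge1$, let $E_i=\{j-p\le k^*<j\}$. Let $E_i'\supset E_i$ be the event that $r_k\le b$ for some $k\in[j-p,j)$. This event is determined by time $j$, and on it

$$r_j\le b+\max_{(j-p)_+\le k<j}|S_j-S_k|.$$

The conditional means of $s_k\xi_k$ have norm at most 1. By Burkholder's inequality and (6.2), the maximum therefore has fourth moment at most $Cp^4$. On $E_i$ the supermartingale is not stopped, so

$$\mathbb E[(r_N+\theta ip)^4;E_i]\le\mathbb E[r_j^4;E_i']\le Cp^4.$$

Also $r_N+\theta ip\ge\theta(i+1)p$ on $E_i$. Thus $\mathbb E[r_N^{5/2};E_i]\le Cp^{5/2}(i+1)^{-3/2}$. Summing over $i$ and adding the case $k^*=N$ gives

$$\mathbb E|S_N|^{5/2}\le Cp^{5/2}\quad\text{for every }N.\tag{6.3}$$

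This implies (a). ∎

*Proof of Theorem 2.1(b).* We use Theorem 1 of Tikhomirov (2018). Under (C1), for $m\ge2p$, it states that with probability at least $1-1/p$,

$$\Big\|\frac1m\sum_{i\le m}z_iz_i^T-I\Big\|\le C\Big\{\frac1m\max_{i\le m}|z_i|^2+\sqrt{\frac pm}\log^4\frac mp\Big\}.$$

Along subsequences with bounded $p$, we use instead that the left side has second moment at most $Kp^2/m$. The mean of $z_1,\dots,z_m$ has expected squared norm $p/m$. So for each fixed $t\in(0,1]$, the sample covariance of the first $\lfloor tn\rfloor$ vectors $z_i$ is $I+o_p(1)$ in operator norm.

The centered scatter matrix is nondecreasing in $m$. A grid in $t$ therefore makes this convergence uniform on every interval $[t_0,1]$ with $t_0>0$. Letting $t_0\to0$ slowly, we obtain $k_0=o(n)$ and $\eta_n\to0$ such that

$$\mathbb P\Big(\max_{k_0<k\le N}\|W_k-I\|\le\eta_n\Big)\to1.\tag{6.4}$$

Next define

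$$\Xi_l=\sup_{|w|=1}\Big|\frac1l\sum_{j>N-l}|\langle w,\xi_j\rangle|-h(w)\Big|.$$

Symmetrization and contraction (Ledoux and Talagrand, 1991, Chapters 4 and 6) give $\mathbb E\Xi_l\le4\sqrt{p/l}$. The same bound applies to any fixed block of $l$ pairs. Whatever the signs, it follows that

$$\mathbb E\max_{i\le l}|S_{j+i}-S_j|\le l+4\sqrt{lp}.\tag{6.5}$$

Both $\Xi_l$ and $l^{-1}\sum_{j>N-l}|\xi_j|^2$ are reverse submartingales in $l$. Given $\alpha>0$, the maximal inequality provides an integer $C_\alpha$ such that, with probability at least $1-\alpha$,

$$\Xi_l\le\frac1{4\sqrt K},\qquad\frac1l\sum_{j>N-l}|\xi_j|^2\le C_\alpha p\qquad\text{for all }l\ge C_\alpha p.\tag{6.6}$$

Let $\mathcal G_k$ be generated by the first $k$ pairs, their assignments, and the unordered collection of the remaining pairs. In both versions $W_k$ is $\mathcal G_{k-1}$-measurable. Given $\mathcal G_{k-1}$, pair $k$ is uniform on the remaining collection, because earlier assignments depend on that collection symmetrically.

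We now use $x\operatorname{sgn}x'\ge|x|-2|x-x'|$. On the events (6.4) and (6.6), for large $n$ and $k_0<k\le N-C_\alpha p$,

$$\mathbb E[r_k^2-r_{k-1}^2\mid\mathcal G_{k-1}]\le C_\alpha p-2\delta\Big(\frac3{4\sqrt K}-4\eta_n\Big)r_{k-1}\le C_\alpha p-4\theta r_{k-1}.$$

By (6.5), $r_{k_0}=o_p(n)$. For $k\in[N/2,N]$, apply Lemma 6.1 with

$$k_1=k-C_\alpha p,\qquad b=\frac{C_\alpha p}{2\theta},\qquad b'=\sqrt{C_\alpha p},\qquad\nu=p,$$

and with $x$ a large multiple of $p$. The remaining $C_\alpha p$ steps are controlled by (6.5). Since $\alpha$ is arbitrary,

$$|S_k|=O_p(p)\quad\text{for every deterministic sequence }k\in[N/2,N].\tag{6.7}$$

Taking $k=N$ proves (b). ∎

### 6.2 The matrix equation

For $0\le\epsilon\le1$ and symmetric positive definite $B$, put

$$\sigma=\sqrt{\epsilon^2+|B\xi|^2/p},\qquad F_\epsilon(B)=\mathbb E\sigma-p^{-1}\log\det B.$$

**Lemma 6.2.** *The function $F_\epsilon$ has a unique minimizer $B_\epsilon$, which is the unique solution of $B^{-2}=\mathbb E[\xi\xi^T/\sigma]$. Moreover,*

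$$\epsilon I\preceq B_\epsilon^2\preceq2KI,\qquad\operatorname{tr}B_\epsilon^{-2}\le p,\qquad\|B_\epsilon-B_0\|_F^2\le4K\epsilon p.$$

*Proof.* The function is strictly convex. By (6.2), it tends to infinity at infinity and at the boundary of the positive definite cone. With $\Gamma=\mathbb E[\xi\xi^T/\sigma]$, its gradient is $p^{-1}\{(B\Gamma+\Gamma B)/2-B^{-1}\}$. The linear map $X\mapsto BX+XB$ is injective, so the gradient vanishes exactly when $\Gamma=B^{-2}$.

Let $B=B_\epsilon$. Since $\sigma\ge\epsilon$, we have $B^2\succeq\epsilon I$. Taking the trace of $B\Gamma B=I$ gives $\mathbb E[(\sigma^2-\epsilon^2)/\sigma]=1$, so $\mathbb E\sigma\le2$. By Cauchy–Schwarz,

$$|w|^2/K\le h(w)^2\le2w^TB^{-2}w,$$

and hence $B^2\preceq2KI$. Next, $|\xi|^2\le|B\xi||B^{-1}\xi|$ gives

$$\operatorname{tr}B^{-2}=\mathbb E[|\xi|^2/\sigma]\le\sqrt p\,\mathbb E|B^{-1}\xi|\le(p\operatorname{tr}B^{-2})^{1/2}.$$

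On $\{0\prec B\preceq\sqrt{2K}I\}$, the determinant term makes $F_\epsilon$ strongly convex in the Frobenius norm with modulus $1/(2Kp)$. Since $F_0\le F_\epsilon\le F_0+\epsilon$, we have $F_0(B_\epsilon)\le F_0(B_0)+\epsilon$. The last bound follows. ∎

*Proof of Proposition 2.2.* Equation (2.1) is the equation for $B_0$. Its trace gives $\mathbb E|B_0\xi|=\sqrt p$, so $\Lambda\le K$ by (6.2). Jensen's inequality gives $\Lambda_*\ge1$.

From $F_0(B_0)\le F_0(\sqrt{\Lambda_*}I)$ and the inequality of arithmetic and geometric means,

$$\log\Lambda_*\le p^{-1}\log\det B_0^2\le\log\Lambda.$$

Equality forces $B_0$ to be scalar. Conversely, a scalar $B_0$ equals $\sqrt{\Lambda_*}I$ by the trace identity. For elliptical covariates, uniqueness and rotation invariance make $B_0$ scalar.

If $\Lambda\to1$, then $|\xi|/\sqrt p$ has second moment 1 and mean tending to 1, so it tends to 1 in probability. Conversely, suppose $|\xi|^2/p\to1$ and fix $\epsilon>0$. At $B=I$,

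$$p\|\nabla F_\epsilon(I)\|=\|\mathbb E[(\sigma^{-1}-1)\xi\xi^T]\|\le\{K\,\mathbb E(\sigma^{-1}-1)^2\}^{1/2}\le\sqrt K\epsilon+o(1).$$

Strong convexity gives $\|B_\epsilon-I\|_F/\sqrt p\le C\epsilon+o(1)$. Apply the last bound of Lemma 6.2 and let $\epsilon\downarrow0$. ∎

### 6.3 A linear comparison process

In this subsection the signs are arbitrary. Let $(\mathcal F_k)$ be a filtration to which $(s_k,\xi_k)$ is adapted, with $\xi_k$ independent of $\mathcal F_{k-1}$. Put

$$m_k=\mathbb E[s_k\xi_k\mid\mathcal F_{k-1}],\qquad D_k=s_k\xi_k-m_k.$$

Then $|m_k|\le1$. Since $s_k^2=1$, the conditional covariance of $D_k$ is $I-m_km_k^T$.

Let $4/p\le\epsilon\le1$, and let $B$ be positive definite with $\epsilon I\preceq B^2\preceq2KI$. Define

$$A=\frac{a^2}{2p}B^{-2},\qquad v_k=(I-A)v_{k-1}+\frac apD_k.\tag{6.8}$$

The starting point $v_0\sim N(0,B^2/p)$ is independent of the experiment and is included in $\mathcal F_0$.

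Let $\mathcal Pf(v)=\mathbb Ef((I-A)v+g)$, where $g\sim N(0,a^2p^{-2}(I-A/2))$. A direct covariance calculation shows that $\mathcal P$ preserves the law of $v_0$. The next lemma uses Lindeberg's replacement method. Derivatives are measured in the operator norm.

**Lemma 6.3.** *We have $\mathbb Ev_kv_k^T\preceq(4K/p)I$ for all $k$. If $f\in C^3$ satisfies $\|\nabla^2f(v)\|+\|\nabla^3f(v)\|\le\kappa(1+|v|)$, then for $j\le k$,*

$$\mathbb E\big|\mathbb E[f(v_k)\mid\mathcal F_j]-\mathcal P^{k-j}f(v_j)\big|\le C\kappa\epsilon^{-1}(k-j)p^{-3/2}.$$

*The function $f$ may be $\mathcal F_j$-measurable.*

*Proof.* The first claim follows by induction from $a^2(4Kp)^{-1}I\preceq A\preceq I$.

We can write $\mathcal P^lf(v)=\mathbb Ef((I-A)^lv+g_l)$, where $g_l$ is centered normal with covariance $\{I-(I-A)^{2l}\}B^2/p$. Since $\mathbb E|g_l|^2\le2K$, the function $\mathcal P^lf$ satisfies the derivative bound with $C\kappa$ in place of $\kappa$.

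For $j<i\le k$, expand $\mathcal P^{k-i}f$ around $(I-A)v_{i-1}$, once with increment $aD_i/p$ and once with increment $g$, and condition on $\mathcal F_{i-1}$. The linear terms vanish. The two covariances differ by $a^2p^{-2}(A/2-m_im_i^T)$, whose trace norm is at most $C\epsilon^{-1}p^{-2}$. Both increments have fourth moment at most $Cp^{-2}$, so the remainders are at most $C\kappa(1+|v_{i-1}|)p^{-3/2}$. Sum over $i$ and use $\mathbb E|v_{i-1}|^2\le4K$. ∎

We record two facts for later use. First, suppose that $\psi(t,\xi)$ is smooth in $t$, with $l$th derivative bounded by $\kappa$, where $1\le l\le3$. By Hölder's inequality and (C1), the $l$th derivatives of

$$v\mapsto\mathbb E_\xi\psi(\langle v,\xi\rangle,\xi)\qquad\text{and}\qquad v\mapsto\mathbb E_\xi[\psi(\langle v,\xi\rangle,\xi)\xi]$$

are bounded by $K\kappa$, whatever the dimension. This supplies the derivative bounds for the test functions of this form used below.

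Second, let $\varphi$ be 1-Lipschitz, with second and third derivatives bounded by $C\epsilon^{-2}$. Apply the lemma to $f=\{\varphi-\mathbb E\varphi(v_0)\}^2$. Together with the Gaussian Poincaré inequality, this gives

$$\mathbb E\{\varphi(v_k)-\mathbb E\varphi(v_0)\}^2\le2K/p+C\epsilon^{-3}kp^{-3/2}.\tag{6.9}$$

In particular, suppose $p\to\infty$, $\epsilon\ge1/\log p$ and $k\le p\log p$. Taking $\varphi(v)=\sqrt{1+|v|^2}$ yields

$$|v_k|^2=\operatorname{tr}B^2/p+o_p(1).\tag{6.10}$$

### 6.4 Proof of Theorem 2.3(a) and (b)

It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We may therefore assume that $\rho=|\xi|/\sqrt p$ converges in distribution to some $\rho_\infty$. Take $\eta_n$ from (6.4), with $\eta_n=0$ in the known version. Choose $\epsilon=\epsilon_n\to0$ so slowly that

$$\epsilon\ge\frac1{\log p},\qquad\epsilon^2\ge\eta_n,\qquad L:=p\lfloor\epsilon^{-1/2}\rfloor\le\frac N2,\qquad\mathbb P(\rho\le\epsilon^2)\to\mathbb P(\rho_\infty=0).$$

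Put $B=B_\epsilon$, $R=|B\xi|/\sqrt p$ and $\mathcal N=\{\rho\le\epsilon^2\}$. Since $\rho^2\le R|B^{-1}\xi|/\sqrt p$ and $\operatorname{tr}B^{-2}\le p$, Markov's inequality gives $\mathbb P(R\le t,\ \rho>t^{1/4})\le t$. By the choice of $\epsilon$,

$$\lim_{t\downarrow0}\limsup_n\mathbb P(R\le t,\ \mathcal N^c)=0.\tag{6.11}$$

Let $u_k=aS_{N-L+k}/p$, and renumber the last $L$ pairs and their matrices $W$ as $1,\dots,L$. Let $\mathcal F_k$ contain $v_0$ and the whole history through the $k$th of these pairs. Since $M(n)=\pi p^2|u_L|^2/(4\delta^2n)$, we must prove that $|u_L|^2=\Lambda+o_p(1)$.

By (6.3) or (6.7), $|u_0|=O_p(1)$. Fix a large $C_0$. Restart the process from zero if $|u_0|>C_0$, and replace $W_k$ by $I$ whenever $\|W_k-I\|>\epsilon^2$. The limiting probability that these changes affect the path is arbitrarily small when $C_0$ is large. We may thus assume that $|u_0|\le C_0$ and $\|W_k-I\|\le\epsilon^2$ always. Constants may now depend on $C_0$.

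Define $v_k$ by (6.8), using the signs of this process, and put $\Delta_k=u_k-v_k$. We shall show that $|\Delta_L|\to0$ in probability.

**Step 1: the smoothed drift is linear along $v_k$.** Let $\Phi$ be the standard normal distribution function, and define

$$\phi(t)=2\Phi(t/\epsilon)-1,\qquad H(v)=\mathbb E_\xi[\phi(\langle v,\xi\rangle)\xi]-cB^{-2}v.$$

Given $\xi$, we have $\langle v_0,\xi\rangle\sim N(0,R^2)$, so the mean of $\phi'(\langle v_0,\xi\rangle)$ is $c/\sqrt{\epsilon^2+R^2}$. The equation in Lemma 6.2 therefore says that $\mathbb E\nabla H(v_0)=0$. Also $\mathbb EH(v_0)=0$, since $H$ is odd.

Apply the Gaussian Poincaré inequality to each entry of $H$, and then to each entry of $\nabla H$. With $\xi'$ an independent copy of $\xi$,

$$\mathbb E|H(v_0)|^2\le\Big(\frac{2K}p\Big)^2\mathbb E\big[\phi''(\langle v_0,\xi\rangle)\phi''(\langle v_0,\xi'\rangle)\langle\xi,\xi'\rangle^3\big]\le C\epsilon^{-4}p^{-1/2}.$$

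The last step uses $\mathbb E\langle\xi,\xi'\rangle^4\le K^2p^2$. Near linearity of this kind goes back to Hall and Li (1993), and the use of second derivatives is in the spirit of Chatterjee (2009).

Lemma 6.3 applies to $f=|H|^2$ with $\kappa=C\epsilon^{-4}$. Hence, for large $n$,

$$\max_{k\le L}\mathbb E|H(v_k)|^2\le C\epsilon^{-6}p^{-1/2}\le\epsilon^4.\tag{6.12}$$

**Step 2: $|\Delta_k|$ essentially decreases.** For $0\le k<L$, define

$$X_k=\langle v_k,\xi\rangle,\quad U_k=\langle W_{k+1}u_k,\xi\rangle,\quad Q_k=\langle\Delta_k,\xi\rangle,\quad\omega_k=\operatorname{sgn}U_k-\phi(X_k).$$

The processes $u_k$ and $v_k$ have the same martingale increments. By (6.1) and $A=a\delta cB^{-2}/p$,

$$\Delta_{k+1}-\Delta_k=-\frac{a\delta}p\big\{\mathbb E_\xi[\omega_k\xi]+H(v_k)\big\}.\tag{6.13}$$

By (6.2), $|\mathbb E_\xi\omega_k\xi|\le2$. With (6.12), this shows that $\Delta_k$ and $u_k$ have $L^2$ norms at most $C\epsilon^{-1/2}$. Consequently

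$$\mathbb E|U_k-X_k-Q_k|\le\epsilon^2\,\mathbb E|u_k|\le C\epsilon.\tag{6.14}$$

For real $x,y$ and $\omega=\operatorname{sgn}y-\phi(x)$, we have

$$\omega(y-x)\ge|\omega|(|x|+|y|)-2\epsilon.$$

Indeed, $\omega y=|\omega y|$ always. Also $-\omega x=|\omega x|$ unless $xy>0$, and in that case $|\omega x|=|x|\,\mathbb P(\epsilon|Z|>|x|)\le\epsilon$.

Put $\ell_k=\mathbb E_\xi[|\omega_k|(|X_k|+|U_k|)]$. Expanding $|\Delta_{k+1}|^2$ by (6.13) gives

$$|\Delta_{k+1}|^2\le|\Delta_k|^2-\frac{2a\delta}p\ell_k+\mathcal E_k,$$

where

$$\mathcal E_k=\frac{2a\delta}p\big\{2\epsilon+2\mathbb E_\xi|U_k-X_k-Q_k|+|\Delta_k||H(v_k)|\big\}+|\Delta_{k+1}-\Delta_k|^2.$$

By (6.12) and (6.14), $\mathbb E\mathcal E_k\le C\epsilon/p$, so $\sum_{k<L}\mathbb E\mathcal E_k\le C\sqrt\epsilon$. It follows that

$$\max_k\mathbb E|\Delta_k|^2\le C,\qquad\sum_{k<L}\mathbb E\ell_k\le Cp,\qquad|\Delta_L|^2\le\min_{j\le L}|\Delta_j|^2+o_p(1).\tag{6.15}$$

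In particular, the $Q_k$ are bounded in $L^2$.

Since $L/p\to\infty$, averaging over $0\le j<L-p$ provides deterministic times $j=j_n$ and $k=j+p$ with

$$\mathbb E\ell_j+\mathbb E\ell_k+\frac1p\sum_{i=j}^{k-1}\mathbb E\ell_i\to0.\tag{6.16}$$

We fix these two times for the rest of the proof.

**Step 3: $\Delta$ barely changes from time $j$ to time $k$.** First consider the event $\mathcal N$. Lemma 6.3 gives $\mathbb E[X_i^2\mid\xi]\le4K\rho^2$, so $X_i1_{\mathcal N}$ and $\phi(X_i)1_{\mathcal N}$ tend to zero in probability. Moreover, $|\omega_iU_i|\ge\{1-|\phi(X_i)|\}|U_i|$. For $i\in\{j,k\}$, (6.16) therefore gives $U_i1_{\mathcal N}\to0$ in probability. By (6.14) and boundedness in $L^2$,

$$\mathbb E[|Q_j|+|Q_k|;\mathcal N]\to0.\tag{6.17}$$

On $\mathcal N^c$, fix $t>0$ and apply Lemma 6.3 from time 0 to $f(v)=\mathbb E_\xi[e^{-\langle v,\xi\rangle^2/(2t^2)};\mathcal N^c]$. Uniformly in $i\le L$,

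$$\mathbb P(|X_i|\le t,\ \mathcal N^c)\le\sqrt e\,\mathbb E\Big[\frac t{\sqrt{t^2+R^2}};\mathcal N^c\Big]+o(1).$$

By (6.11), the upper limit of the right side tends to zero as $t\downarrow0$. We also have $|\omega_i|\le2$ and

$$\mathbb E[|\omega_i|;\mathcal N^c]\le\mathbb E\ell_i/t+2\,\mathbb P(|X_i|\le t,\ \mathcal N^c).$$

With (6.16), this yields

$$\frac1p\sum_{i=j}^{k-1}\mathbb E[\omega_i^2;\mathcal N^c]\to0.\tag{6.18}$$

Now sum (6.13) and take the inner product with $\Delta_k-\Delta_j$:

$$\mathbb E|\Delta_k-\Delta_j|^2=-\frac{a\delta}p\sum_{i=j}^{k-1}\mathbb E\big[\omega_i(Q_k-Q_j)+\langle H(v_i),\Delta_k-\Delta_j\rangle\big]\to0.\tag{6.19}$$

The first term is controlled by (6.17) on $\mathcal N$, and by (6.18) and Cauchy–Schwarz on $\mathcal N^c$. The second is controlled by (6.12).

**Step 4: $\Delta_j$ is small.** The idea is that fresh noise would place $X_k$ between $0$ and $-Q_j$ with positive probability. Then $X_k$ and $U_k$ would have opposite signs, which (6.16) allows only if $Q_j$ is small.

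Let $\psi(x)=e^{-1/x}1_{x>0}$ and

$$\chi(x,y)=\psi(x)\psi(-x-y)+\psi(-x)\psi(x+y).$$

This function is smooth with bounded derivatives. It is positive exactly when $x(x+y)<0$, and it is at most $|x|$. Since $|\omega_k|\ge1$ when $X_kU_k<0$,

$$\chi(X_k,U_k-X_k)\le|\omega_kX_k|.$$

By (6.14), (6.16) and (6.19), it follows that $\mathbb E\chi(X_k,Q_j)\to0$.

Apply Lemma 6.3 to the $\mathcal F_j$-measurable function $f(v)=\mathbb E_\xi\chi(\langle v,\xi\rangle,Q_j)$. We obtain $\mathbb E\chi(\mu+\varsigma Z,Q_j)\to0$, where

$$\mu=\langle(I-A)^pv_j,\xi\rangle,\qquad\varsigma^2=\xi^T\{I-(I-A)^{2p}\}B^2\xi/p.$$

The variables $\mu$, $\varsigma$ and $Q_j$ are bounded in $L^2$, and $\varsigma^2\ge(1-e^{-a^2/(2K)})R^2$.

The function $(\mu,\varsigma,y)\mapsto\mathbb E\chi(\mu+\varsigma Z,y)$ is continuous and positive on $\{\varsigma>0,\ y\ne0\}$. It is therefore bounded away from zero on compact subsets of that region. By tightness and (6.11), $Q_j1_{\mathcal N^c}\to0$ in probability, and hence in $L^1$. With (6.17) and (6.2),

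$$\mathbb E|\Delta_j|\le\sqrt K\,\mathbb Eh(\Delta_j)=\sqrt K\,\mathbb E|Q_j|\to0.$$

Now (6.15) gives $|\Delta_L|\to0$ in probability. By (6.10) and Lemma 6.2,

$$|u_L|^2=\operatorname{tr}B_\epsilon^2/p+o_p(1)=\Lambda+o_p(1).$$

In the known version, (6.3) gives uniform integrability and thus convergence in $L^1$. ∎

### 6.5 Proof of Theorem 2.3(c)

Here (C2) holds and $\Lambda\to1$. Complete the pair contrasts to an orthonormal basis of contrasts. The centered scatter matrix of the $z_i$ then equals $\sum_{j=1}^{n-1}\xi_j\xi_j^T$, where $\xi_1,\dots,\xi_{n-1}$ are i.i.d. $N(0,I)$ and the first $N$ are the pair differences.

Let $\mathcal H_k$ be generated by this matrix and $(\xi_j,s_j)_{j\le k}$. For $k\le N$ and $l=n-k$, the matrix

$$G_k=l^{-1}\sum_{j=k}^{n-1}\xi_j\xi_j^T$$

is $\mathcal H_{k-1}$-measurable. As in (6.4), $\max_{k\le N}\|G_k-I\|=o_p(1)$.

Given $\mathcal H_{k-1}$, the law of the matrix with rows $\xi_k,\dots,\xi_{n-1}$ is invariant under left multiplication by orthogonal matrices. Hence $\langle w,\xi_k\rangle$ has the conditional law of $(l\,w^TG_kw)^{1/2}\vartheta_l$, where $\vartheta_l$ is one coordinate of a uniform unit vector in $\mathbb R^l$. We have $\sqrt l\,\mathbb E|\vartheta_l|\to c$ and $l^2\mathbb E\vartheta_l^4\le3$.

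Put $y_k=|aS_k/p|^2$. Use (6.1), (6.4) and $|x|\ge x\operatorname{sgn}x'\ge|x|-2|x-x'|$. On an event of probability tending to one, uniformly in $k>N/2$,

$$\mathbb E[y_k-y_{k-1}\mid\mathcal H_{k-1}]=\frac{a^2}p\big\{1+o(1)-(1+o(1))\sqrt{y_{k-1}}\big\}.$$

Consider the last $L=\lfloor\min(N/2,p^{9/8})\rfloor$ steps. By (6.7) and (6.5), $y_{N-L}=O_p(1)$, and with probability tending to one $y_k\le\sqrt p$ throughout these steps. Multiply the martingale increments of $y_k$ by the indicator of $\{y_{k-1}\le\sqrt p,\ \|G_k\|\le2\}$. Their second moments are then at most $Cp^{-3/2}$.

Fix $t\in(0,1)$ and apply Lemma 6.1 to $r_k=\pm y_k$, with

$$b=\pm1+t,\qquad\theta=\frac{a^2t}{4p},\qquad b'=3a^2p^{-3/4},\qquad x=t.$$

The initial condition holds with probability tending to one, because $\theta L\to\infty$. We obtain $\mathbb P(|y_N-1|>3t)\le Ct^{-2}p^{-1/2}+o(1)$, which proves (c). ∎

### 6.6 Proof of Theorem 2.4

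Fix an integer $t\ge1$. Consider the last $L=tp$ pairs and put $u_k=aS_{N-L+k}/p$. Define $v_k$ by (6.8) with $B=\sqrt{\Lambda_*}I$ and $\epsilon=1/\log p$. Then $A=\lambda I$ with $\lambda=a^2/(2p\Lambda_*)$, and $\mathbb Eh(v_0)=c$.

Apply (6.9) to $\varphi(v)=\mathbb E|\langle v,\xi\rangle+\epsilon Z|$, which is within $\epsilon$ of $h(v)$. This gives

$$\max_{k\le L}\mathbb E|h(v_k)-c|\to0.$$

The bound on the assignment probabilities implies $\langle m_k,w\rangle\ge-\delta h(w)$ for all $w$. Hence $J_k=\langle u_k,v_k\rangle$ satisfies

$$\begin{aligned}\mathbb E[J_k\mid\mathcal F_{k-1}]&=(1-\lambda)\Big\{J_{k-1}+\frac ap\langle m_k,v_{k-1}\rangle\Big\}+\frac{a^2}{p^2}(p-|m_k|^2)\\&\ge(1-\lambda)J_{k-1}+\lambda\Lambda_*-\frac{a\delta}p\{h(v_{k-1})-c\}-\frac{a^2}{p^2}.\end{aligned}$$

We have $\max_{k\le L}\mathbb E|u_k-u_0|^2=O(1)$. On $\{|u_0|\le p^{1/4}\}$, the martingale increments of $J_k$ therefore have second moments $O(p^{-3/2})$. On the same event $J_0=o_p(1)$, since $v_0$ is independent of $u_0$. Iterating the inequality gives, on this event,

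$$J_L\ge\Lambda_*\{1-e^{-a^2t/(2K)}\}-o_p(1).$$

By (6.10) and Cauchy–Schwarz, $|u_L|\ge\sqrt{\Lambda_*}\{1-e^{-a^2t/(2K)}\}-o_p(1)$ there. On the complementary event, $|u_L|\ge p^{1/4}-O_p(1)$. Letting $t\to\infty$ completes the proof. ∎

### 6.7 Proofs for treatment effect estimation

*Proof of Theorem 3.1.* With $\gamma=\Sigma^{1/2}\beta$ and $\tilde e_k=(e_{2k-1}-e_{2k})/\sqrt2$,

$$\sqrt n(\hat\tau-\tau)=\frac2{\sqrt N}\langle\gamma,S_N\rangle+\frac2{\sqrt N}\sum_{k\le N}s_k\tilde e_k.$$

The $\tilde e_k$ are symmetric, so the second term is independent of the first and converges to $N(0,4\sigma_e^2)$.

All three versions commute with rotations of the $z_i$, so $S_N$ is spherically symmetric. The first term thus has the law of $2|\gamma|\sqrt{M(n)}\,\vartheta_p$, with $\vartheta_p$ independent of $M(n)$. Since $\sqrt p\,\vartheta_p\xrightarrow{D}N(0,1)$, Theorem 2.3 shows that this term converges to $N(0,V_0)$. ∎

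*Proof of Theorem 3.2.* Let $\gamma$ be the regression coefficient on $z_i$. Let $d_k$ be the sum of $Y_i(1)-Y_i(0)-\tau$ over pair $k$, divided by $\sqrt2$. Then

$$\sqrt n(\hat\tau-\tau)=\frac2{\sqrt N}\langle\gamma,S_N\rangle+\frac1{\sqrt N}\sum_{k\le N}(2s_k\tilde e_k+d_k).$$

By spherical symmetry and Theorem 2.1(a), the first term has second moment $O(p/n)$.

For a variable $\zeta$ determined by the first pair, define $f_\zeta(w)=\mathbb E[\zeta\operatorname{sgn}\langle w,\xi_1\rangle]$ on the unit sphere. Write $f=f_{\tilde e_1}$, $f_*=f_{\tilde e_1d_1}$ and $w_k=S_k/|S_k|$. For $k\ge2$, the $k$th summand has conditional mean $-2\delta f(w_{k-1})$ and conditional second moment $V-4\delta f_*(w_{k-1})$.

Let $(\zeta',\xi_1')$ be an independent copy of $(\zeta,\xi_1)$, and let $\varrho$ be the cosine of the angle between $\xi_1$ and $\xi_1'$. We have $|\arcsin\varrho-\varrho|\le|\varrho|^3$ and $\mathbb E\varrho^6\le15p^{-3}$. Under the uniform law on the sphere,

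$$\|f_\zeta\|_2^2=\frac2\pi\mathbb E[\zeta\zeta'\arcsin\varrho]\le\Big|\mathbb E\frac{\zeta\xi_1}{|\xi_1|}\Big|^2+Cp^{-3/2}\mathbb E\zeta^2.$$

The first term on the right is at most $\mathbb E\zeta^2/p$. If $\mathbb E\zeta\xi_1=0$, we may insert the factor $1-|\xi_1|/\sqrt p$ inside the expectation. The length and direction of $\xi_1$ are independent, so the term is then at most $2\mathbb E\zeta^2/p^2$. Hence $\|f_*\|_2^2=O(p^{-1})$ and $\|f\|_2^2=O(p^{-3/2})$.

Write $\xi_k=g_kw_{k-1}+\xi_k^\perp$, with $\xi_k^\perp$ orthogonal to $w_{k-1}$. The sign $s_k$ depends only on $g_k$ and the coin. Let $\alpha_k$ be the angle between $w_{k-1}$ and $w_k$. Given all these angles, $w_1$ is uniform, and step $k$ moves through the angle $\alpha_k$ in a uniformly random direction.

By Laplace's formula for Gegenbauer polynomials, averaging over this step multiplies spherical harmonics of degree $l$ by $\mathbb E(\cos\alpha_k+\mathrm i\,\vartheta_{p-1}\sin\alpha_k)^l$, where the expectation is over $\vartheta_{p-1}$. For $l\ge1$ and $p\ge3$, the modulus is at most

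$$\Big(1-\frac{p-2}{p-1}\sin^2\alpha_k\Big)^{1/2}\le e^{-\sin^2\alpha_k/4}.$$

Moreover,

$$\sin^{-2}\alpha_k\le1+\frac{(|S_{k-1}|+|g_k|)^2}{|\xi_k^\perp|^2},$$

and the denominator is an independent $\chi^2_{p-1}$ variable. By (6.3), $\mathbb E(\sin\alpha_k)^{-5/2}\le Cp^{5/4}$ for large $p$. Since $f$ is odd, it has mean zero, and Hölder's inequality gives

$$|\mathbb Ef(w_j)f(w_{j+m})|\le\|f\|_2^2\max_k\mathbb Ee^{-m\sin^2\alpha_k/4}\le C\|f\|_2^2\min\{1,(p/m)^{5/4}\}.$$

Thus $N^{-1/2}\sum_kf(w_k)$ has second moment $O(p\|f\|_2^2)=o(1)$, so the conditional means are negligible. The average conditional variance is $V+o_p(1)$, and the summands have bounded fourth moments. The martingale central limit theorem completes the proof. ∎
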